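# A Nearly Tight Lower Bound for Descending to a Critical Point of $\ell_1$-Penalized Sparse PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Riemannian proximal difference-of-convex (DC) framework of Jiang, Xu, Cai, and Liu reaches an $\epsilon$-critical point with $O(\epsilon^{-2})$ gradient evaluations. Its test problem is sparse principal component analysis (SPCA). There the smooth term is quadratic and the penalty is explicit, and without the penalty $\widetilde O(\epsilon^{-1/2})$ evaluations suffice. We show that the exponent $2$ is nevertheless optimal for one-component SPCA. Let $\epsilon$ be small and $n\ge\epsilon^{-10}$. For a suitable $\ell_1$ weight $\gamma\le n^{-1/2}$, every randomized algorithm needs $\epsilon^{-2}\exp(-O(\sqrt{\log(1/\epsilon)}))$ products with the covariance matrix, in the worst case, to find an $\epsilon$-critical point whose objective value exceeds the initial one by at most $\epsilon$. All other computation is free. The bound also holds for the largest-$k$-norm model with $k\le\epsilon^2n$ and the capped-$\ell_1$ model with $\upsilon\le\epsilon\sqrt n$. If $n\ge q^5\epsilon^{-10}$, it holds for the number of rounds of $q$ parallel products. In contrast, the largest-$k$-norm model needs only $\widetilde O(\epsilon^{-1/2})$ products in the parameter range where those authors prove it exact.

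**Key words.** sparse PCA, nonsmooth Riemannian optimization, difference-of-convex optimization, matrix–vector complexity, lower bounds

**MSC codes.** 68Q17, 90C26, 90C60

## 1. Introduction

This paper concerns the cost of finding approximate critical points of
$$\min_{x\in\mathcal S}\ \{F(x):=-x^\top Cx+\gamma\|x\|_1-g(x)\},\tag{1.1}$$
where $\mathcal S$ is the unit sphere of $\mathbb R^n$. We use the following normalization and access model.

**Assumption 1.1.**

(i) The matrix $C$ is symmetric, satisfies $0\preceq C\preceq I$, and is accessible only through products $x\mapsto Cx$.

(ii) The weight $\gamma\ge0$, the convex function $g:\mathbb R^n\to\mathbb R$, and a starting point $x_0\in\mathcal S$ are known.

One product gives a value and a gradient of the smooth term, or a Hessian–vector product. Jiang, Xu, Cai, and Liu [1] prove an $O(\epsilon^{-2})$ bound on gradient evaluations for a general class of Riemannian DC problems. Their experiments all concern (1.1) and its version with several components. We ask whether this special structure permits a smaller exponent.

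### 1.1. Motivating examples

Our lower bound applies whenever
$$\|\xi\|\le\epsilon\quad\text{for all }\xi\in\partial g(x),\ \|x\|\le1.\tag{1.2}$$
This includes $\ell_1$-SPCA, where $g=0$. For $\gamma\le n^{-1/2}$, it includes the two DC models of [1] in the following ranges.

**Example 1.2.** The $\ell_1$-$\ell_{[k]}$ model has $g(x)=\gamma\|x\|_{[k]}$, where $\|x\|_{[k]}$ is the sum of the $k$ largest absolute entries. Its subgradients have norm at most $\gamma\sqrt k$. Thus (1.2) holds if $k\le\epsilon^2n$.

**Example 1.3.** The capped-$\ell_1$ model with slope $\gamma$ at zero has $g(x)=\gamma\sum_i(|x_{(i)}|-1/\upsilon)_+$. On the unit ball, its subgradients have at most $\upsilon^2$ nonzero entries. Thus (1.2) holds if $\upsilon\le\epsilon\sqrt n$.

### 1.2. Related works

*Complexity of stationarity.* The exponent $2$ is attained by the generalized power method [3], by ManPG [2], and by the algorithms of [1]. It is optimal for general functions with a Lipschitz gradient [4]. That lower bound does not apply to quadratics. Indeed, a Lipschitz Hessian already permits $\widetilde O(\epsilon^{-7/4})$ evaluations for smooth problems, also on manifolds [5, 6], and Krylov methods for PCA have exponent $1/2$ [8].

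The closest result we know is the recent preprint [7]. It shows that higher-order smoothness does not improve the exponent $2$ over general constrained, and hence general composite, problems. In (1.1), by contrast, the smooth term is a quadratic form and the convex nonsmooth term is a known multiple of the $\ell_1$-norm. We know of no earlier lower bound with exponent $2$ for this problem.

*Hardness of sparse PCA.* Global optimization is NP-hard for the cardinality-constrained model [12] and for its continuous relaxation [13]. Planted models give lower bounds for PCA with matrix–vector queries [9], for estimation by general first-order methods [10], and for detection in several query models [11]. These results concern global optimization or inference. They do not bound the cost of reaching a critical point.

*Borrowed ideas.* Long descent paths in symmetric threshold networks are classical [14], as is the storage of many sparse patterns in one matrix [15]. We hide patterns in a Gaussian matrix and use its rotational invariance as in [9]. Lemma 3.2 uses the "one large summand" idea behind Hoffmann-Jørgensen's inequality [16] and the sorting argument of [17]. The weights in (3.5) are those of Richardson extrapolation.

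**Table 1.** Matrix–vector products needed for an $\epsilon$-solution (Definition 2.1).

| Problem | Bound | Source |
|---|---|---|
| PCA | $\widetilde O(\epsilon^{-1/2})$ | Krylov methods, cf. [8] |
| $\ell_1$-$\ell_{[k]}$ model with $\gamma\ge2$ | $\widetilde O(\epsilon^{-1/2})$ | Proposition 5.3 |
| Problem (1.1) | $O(\epsilon^{-2})$ | cf. [1, 3]; Proposition 5.3 |
| Problem (1.1) with (1.2), $n\ge\epsilon^{-10}$, and suitable $\gamma$ | at least $\epsilon^{-2+o(1)}$ | Theorem 5.2 |

### 1.3. Our contributions

(i) *A nearly tight lower bound.* In the parameter range above, finding an $\epsilon$-critical point without increasing the objective by more than $\epsilon$ takes $\epsilon^{-2+o(1)}$ products. Thus the exponent in the gradient bound of [1] cannot be improved for descent methods, even on the sphere with a quadratic objective and the penalties of that paper.

(ii) *Randomization and parallelism do not lower the exponent.* The bound holds in polynomial dimension, so it also excludes speedups that cost a factor $\operatorname{polylog}n$, as Krylov methods do. It allows polynomially many products per round.

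(iii) *A contrast with exact penalization.* For $\gamma\ge2$, the $\ell_1$-$\ell_{[k]}$ model is no harder than PCA. This covers the exactness range $\gamma>2n/k$ of [1, Theorem 3.7], where $2$ bounds the Lipschitz constant of the smooth term on the unit ball.

Section 2 defines the task. Section 3 constructs a random instance, and Section 4 shows that all its solutions correlate with one hidden vector. Section 5 shows that this vector is expensive to find and gives the upper bounds. Section 6 lists what remains open.

## 2. Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $t_\pm=\max\{\pm t,0\}$, and $\operatorname{clip}(t)=\min\{t_+,1\}$. The first part of the next definition is [1, Definition 2.3] for problem (1.1).

**Definition 2.1.** A point $x\in\mathcal S$ is *$\epsilon$-critical* if some $\tilde x\in\mathbb R^n$ with $\|\tilde x-x\|\le\epsilon$ satisfies
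$$\operatorname{dist}\Big(0,\ (I-xx^\top)\big(-2Cx+\gamma\,\partial\|\tilde x\|_1-\partial g(x)\big)\Big)\le\epsilon.$$
It is an *$\epsilon$-solution* if also $F(x)\le F(x_0)+\epsilon$.

Every monotone method, including RPDCA [1, Section 4.1] and ManPG, meets the second condition. Without it, a maximizer of $F$ would be an acceptable answer.

An algorithm works in *rounds*. In each round it chooses $q$ vectors, using its random coins and all earlier answers, and receives their products with $C$. Nothing else is charged. In particular, retractions, proximal mappings, and exact tangent subproblems are free.

We regard $z\in\mathbb R^m$ as a function on $\Omega=\{1,\dots,m\}$ with the uniform probability measure. Its mean is $\bar z$. We set $(z,z')=\overline{zz'}$ and write $|z|_p$ for the corresponding $L^p$-norms. Scalars are identified with constant functions. For a density $\rho$ fixed below, let
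$$|z|_*=\max\{|z|_1/\rho,\ |z|_2/\sqrt\rho\}.$$
Call $u$ *$t$-small* if $u=u_1+u_2$ with $|u_1|_\infty\le t$ and $|u_2|_2\le t\sqrt\rho$. In that case,
$$|(z,u)|\le2t\rho|z|_*.\tag{2.1}$$

The construction depends on one large integer $K$. Put $M=2^K$, $D=K+10$, and
$$\begin{gathered}
\delta=M^{-3},\quad\eta=M^{-4},\quad L=M^{16},\quad\rho=M^{-100},\\
\Gamma=M^{150},\quad\Theta=M^{320},\quad\Lambda=M^{641},\quad\epsilon_K=M^{-K/2-1100}.
\end{gathered}$$
All $O(\cdot)$ constants are absolute, and $o(1)$ refers to $K\to\infty$. We take $K$ sufficiently large throughout and assume $n\ge q^5\epsilon_K^{-10}$.

## 3. A hard sparse PCA instance

The instance encodes a long sequence of switches, each of which triggers the next. If every switch had its own few coordinates, one could cheaply move all the mass of $x$ onto a direction of negative curvature. The switches therefore share coordinates. A counter keeps only a few of them active at a time.

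### 3.1. The counter

A *chain* of level $\ell\in\{0,\dots,K\}$ consists of $M$ *ramps*, each an ordered list of $D$ nodes. The last node of a ramp is a *gate*, and its other nodes are *latches*. A chain of level $\ell\ge1$ has $M-1$ *children*, which are chains of level $\ell-1$. Their nodes do not count as nodes of the parent.

Start with one *root* chain of level $K$, and list all nodes recursively in the order
$$\text{ramp }1,\ \text{child }1,\ \text{ramp }2,\ \dots,\ \text{child }M-1,\ \text{ramp }M.$$
Number them $1,\dots,N$. Then $M^K\le N\le M^{K+2}$, and node $N$ is the last gate of the root.

Node $d$ of ramp $j$ of a level-$\ell$ chain belongs to the *layer* $i=(\ell,j,d)$, which has weight $w_i=2^{\ell D+d}$. For such a node $v$, we write $v\in i$ and $w_v=w_i$. The set $\mathcal I$ of layers satisfies $|\mathcal I|=(K+1)MD\le M^{3/2}$.

Let $\lambda_v=w_{v+1}/w_v$ and $\lambda_N=0$. There are three cases:

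- For a latch, $\lambda_v=2$.
- For the last gate of a non-root chain, $\lambda_v=2$ and $v+1$ is a latch of the parent.
- For every other gate, $\lambda_v\le2^{1-D}$.

Define $N\times N$ matrices $H,R,P$ as follows. With $c_0=c_{N+1}=0$, let
$$(Hc)_v=20\big(c_{v-1}+\lambda_vc_{v+1}+\mathbf 1_{\{v\text{ is a latch}\}}c_v\big).$$
If $v$ is a node of child $j$ of a chain with gates $\mathsf g_1,\dots,\mathsf g_M$, let
$$(Ra)_v=a_{\mathsf g_j}-\sum_{j'>j}a_{\mathsf g_{j'}}.$$
For nodes of the root, let $(Ra)_v=0$. Finally, let
$$P_{vv'}=100\,(R_{vv'}+R_{v'v}w_{v'}/w_v).$$

Both $(w_vH_{vv'})$ and $(w_vP_{vv'})$ are symmetric. The nodes of a child have total weight at most $2M2^{-D}=2^{-9}$ times the weight of a gate of its parent. Hence the absolute row sums of $P$ are $O(M)$. Its absolute column sums are $O(M^3)$, so $\|P\|=O(M^2)$. Also $\|H\|=O(1)$.

### 3.2. Storing the counter in sparse patterns

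Let $m$ be the largest multiple of $1/\rho$ with $1+(K+2)|\mathcal I|m\le n$. Then $m\ge n/M^3\ge(qN)^5$.

Each node $v$ receives a *zone* $Z_v\subset\Omega$ and a *key* $S_v\subset Z_v$. Independently for all $v$ and $\omega\in\Omega$, put $\omega$ in $Z_v$ with probability $L\rho$. If it is in $Z_v$, put it in $S_v$ with probability $1/L$. Set
$$\zeta_v=\mathbf 1_{Z_v}-L\rho,\qquad\kappa_v=\mathbf 1_{S_v}-L^{-1}\mathbf 1_{Z_v}.$$
For $z=(z_i)_{i\in\mathcal I}$ with $z_i\in\mathbb R^m$, and for $v\in i$, define
$$a_v=\frac{(\zeta_v,z_i)}\rho,\quad c_v=\frac{(\kappa_v,z_i)}\rho,\quad X_v=(Pa)_v\zeta_v+(Hc)_v\kappa_v,\quad(\mathcal L_0z)_i=\sum_{v\in i}X_v.\tag{3.1}$$

Layer $i$ has *amplitude* $\alpha_i=\Theta^{-1}\sqrt{w_i/w_N}$. Thus $M^{-K/2-326}\le\alpha_i\le\Theta^{-1}$. Amplitudes in equal or adjacent levels differ by a factor $O(M)$. Let $\mathsf A$ be the operator that multiplies block $i$ by $\alpha_i$.

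Let $G$ be a symmetric Gaussian matrix of order $m|\mathcal I|$, independent of the patterns. Its entries on and above the diagonal are independent and centered, with variance $2$ on the diagonal and $1$ elsewhere. Obtain $G^\flat$ by zeroing all blocks that join levels differing by more than one. Define
$$W=\mathsf A\mathcal L_0\mathsf A^{-1}+M^{43}m^{-1/2}G^\flat,\qquad\mathcal L=\mathsf A^{-1}W\mathsf A.\tag{3.2}$$
The matrix $W$ is symmetric and joins only equal or adjacent levels.

**Lemma 3.1.** *With probability $1-o(1)$, the following hold.*

(i) *Every product of at most four functions among the $\zeta_v,\kappa_v,\mathbf 1_{Z_v},\mathbf 1_{S_v}$ has mean within $\rho^2/N^2$ of its expectation.*

(ii) *We have $\|G\|\le3\sqrt{m|\mathcal I|}$, and every $\rho m\times\rho m$ submatrix of $G$ has norm $O(\sqrt{K\rho m})$.*

*Proof.* By Hoeffding's inequality, (i) fails with probability at most $O(N^4)\exp(-m\rho^4/(2N^4))=o(1)$. The first bound in (ii) is standard. For the second, $x^\top Gx'$ is Gaussian with variance at most $2$ for fixed unit vectors $x,x'$. Take a union bound over the two supports and $1/4$-nets on them. There are $\exp(O(K\rho m))$ choices. ∎

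Call the data *regular* if (i) and (ii) hold. We assume regularity until Section 5. The next lemma says that each coordinate essentially feels only one node.

**Lemma 3.2.** *Let $\mathsf Z\ge\max_i|z_i|_*$. For every layer $i$, the following hold.*

(a) *There are nodes $v(\omega)\in i$ such that $\omega\mapsto(\mathcal Lz)_i(\omega)-X_{v(\omega)}(\omega)$ is $\eta\mathsf Z$-small.*

(b) *For every $v\in i$, the function $((\mathcal Lz)_i-X_v)\mathbf 1_{S_v}$ is $\eta\mathsf Z$-small.*

(c) *We have $|X_v|_\infty=O(M)\max_{i'}|z_{i'}|_1/\rho$, $\ \|W\|=O(M^{44})$, and $|(\mathcal Lz)_i|_2\le\mathsf Z$.*

*Moreover, if $\max_i|y_i|_2\le2$, then*
$$\sum_i(y_i,(Wy)_i)\le\sum_i\Big(\tfrac12|y_i|_2^2+\Gamma|y_i|_1\Big).\tag{3.3}$$

*Proof.* We first treat the Gaussian part. Sort the entries of $z_{i'}$ by modulus and cut them into groups of size $\rho m$. The $L^2$-norms of the groups sum to at most $|z_{i'}|_2+|z_{i'}|_1/\sqrt\rho\le2\sqrt\rho\,\mathsf Z$.

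By Lemma 3.1(ii), the restriction of $M^{43}m^{-1/2}G_{ii'}z_{i'}$ to its $\rho m$ largest entries has $L^2$-norm $O(M^{-7}\sqrt K)\sqrt\rho\,\mathsf Z$. Its other entries are therefore $O(M^{-7}\sqrt K)\mathsf Z$. Including amplitude ratios and summing over $i'$, the Gaussian part of $(\mathcal Lz)_i$ is $O(M^{-9/2}\sqrt K)\mathsf Z$-small.

Now consider $\mathcal L_0$. By Lemma 3.1(i), the Gram matrices of the $\zeta_v$ and of the $\kappa_v$ have norm at most $2L\rho$. Hence $\|a\|^2,\|c\|^2\le2L|\mathcal I|\mathsf Z^2$, and
$$\Pi^2:=\|Pa\|^2+\|Hc\|^2=O(M^{22}\mathsf Z^2).$$

Let $v(\omega)$ maximize $|X_v(\omega)|$ over $v\in i$. Put $X=\sum_{v\in i}X_v$ and $Y=X-X_{v(\cdot)}$. With all sums taken over layer $i$, define
$$T_1=\sum_{v\ne v'}X_vX_{v'},\qquad T_2=\sum_vX_v^2(X-X_v)^2,\qquad T_3=\sum_{v\ne v'}X_v^2X_{v'}^2.$$
Pointwise,
$$Y^2=T_1-2X_{v(\cdot)}Y+\sum_{v\ne v(\cdot)}X_v^2.$$
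The square of the last sum is at most $T_3$, by the choice of $v(\cdot)$. Therefore $Y^4\le3(T_1^2+4T_2+T_3)$.

For deterministic coefficients in (3.1), the $X_v(\omega)$ are independent and centered, with total variance $V\le L\rho\Pi^2$. The expectations of $T_1^2,T_2,T_3$ are then at most $2V^2,V^2,V^2$. Each is a quartic polynomial in the $\zeta_v,\kappa_v$ whose coefficients have absolute sum at most $4N^2\Pi^4$. Lemma 3.1(i) thus transfers these bounds to means over $\Omega$, simultaneously for all coefficients, with error $O(\rho^2\Pi^4)$. It follows that
$$|Y|_4^2=O(L\rho\Pi^2)=O(M^{-12}\sqrt\rho\,\mathsf Z^2).\tag{3.4}$$
The part of $Y$ exceeding $M^{-5}\mathsf Z$ in modulus has $L^2$-norm $O(M^{-7}\sqrt\rho\,\mathsf Z)$. This proves (a).

In the same way, the mean of $\mathbf 1_{S_v}(X-X_v)^2$ is $O(L\rho^2\Pi^2)=O(M^{-62}\rho\mathsf Z^2)$. This proves (b).

The first bound in (c) follows from $|a_v|,|c_v|\le|z_i|_1/\rho$ and the row sums of $P,H$. The symmetric matrices $(\sqrt{w_v/w_{v'}}P_{vv'})$ and $(\sqrt{w_v/w_{v'}}H_{vv'})$ are similar to $P$ and $H$, so their norms are $O(M)$. The first term of $W$ therefore has norm $O(LM)$. Since $\|G^\flat\|\le3\|G\|$, we get $\|W\|=O(M^{44})$. Consequently $|(\mathcal Lz)_i|_2=O(M^{46}\sqrt\rho\,\mathsf Z)\le\mathsf Z$.

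Finally, apply (a), (c), and (2.1) to vectors supported on one layer. They give
$$|(y_i,W_{ii'}y_{i'})|\le O(M^2/\rho)|y_i|_1|y_{i'}|_1+O(M\eta\rho)|y_i|_*|y_{i'}|_*.$$
The sum over $i,i'$ is at most $O(M^{-1})\sum_i|y_i|_2^2+O(M^{104})\sum_i|y_i|_1^2$. This implies (3.3). ∎

### 3.3. The covariance matrix

Let $\theta_i=1$ for latch layers and $\theta_i=10$ for gate layers. For a layer $i$ of level $\ell$, set
$$b_i^\circ=-\theta_i-100\cdot\mathbf 1_{\{\ell<K\}},\qquad b_i=b_i^\circ+20\cdot\mathbf 1_{\{1\in i\}}\mathbf 1_{S_1}.$$

For $1\le j\le K$, let $\pi_j=(-1)^{K-j}j^K/(j!(K-j)!)$. Comparing residues gives
$$\sum_{j=1}^K\pi_j\frac j{j+u}=1-\prod_{j=1}^K\frac u{j+u}.\tag{3.5}$$
In particular, $\sum_j\pi_j=1$. Also $\sum_j|\pi_j|\le(2\mathrm e)^K\le M^{5/2}$.

Split $x\in\mathbb R^n$ into a first coordinate $x_\star$, blocks
$$y_i/\sqrt m,\quad y_i'/\sqrt m,\quad r_{ij}/\sqrt m\ \in\mathbb R^m\qquad(i\in\mathcal I,\ 1\le j\le K),$$
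and a remainder $x_{\rm pad}$. Write $s_i=\bar y_i+\bar y_i'$ and $\tilde r_{ij}=r_{ij}+\pi_js_i$. Define the symmetric matrix $Q$ by
$$\begin{aligned}
x^\top Qx=\|x_{\rm pad}\|^2+\sum_i\Big[&|y_i|_2^2+|y_i'|_2^2-(y_i,(Wy)_i)-2\alpha_ix_\star(b_i,y_i)\\
&+\Theta^2(s_i-\rho\alpha_ix_\star)^2+\sum_j\big(j\Theta|\tilde r_{ij}|_2^2-4\Gamma x_\star\overline{\tilde r_{ij}}\big)\Big].
\end{aligned}\tag{3.6}$$
The slack $y_i'$ will cap the mass of layer $i$. The blocks $r_{ij}$ will cancel the slope of the $\ell_1$-norm, almost independently of the multiplier of the sphere.

We have $\|Q\|=O(\Theta^2)\le\Lambda$. The instance is
$$C=\tfrac12(I-Q/\Lambda),\qquad\gamma=\frac\Gamma{\Lambda\sqrt m},\qquad x_0=(1,0,\dots,0)^\top.\tag{3.7}$$
It satisfies $0\preceq C\preceq I$ and $\gamma\le n^{-1/2}$.

## 4. The solutions of the instance

In this section, $\epsilon\le\epsilon_K$, the function $g$ satisfies (1.2), and $x$ is an $\epsilon$-solution of (3.7). The symbols $x_\star,y_i,y_i',r_{ij}$ now denote the blocks of the point $\tilde x$ in Definition 2.1. Put
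$$z_i=y_i/\alpha_i,\qquad z_i'=y_i'/\alpha_i,\qquad\Gamma_i=\Gamma/\alpha_i.$$

### 4.1. Eliminating the sphere

**Lemma 4.1.** *After possibly replacing $\tilde x$ by $-\tilde x$, every layer satisfies*
$$z_i=\phi_i-\tau_i+\Gamma_i\xi_i,\qquad z_i'=\phi_i'-\tau_i+\Gamma_i\xi_i',\qquad\tau_i=\beta(\bar z_i+\bar z_i'-\rho'),\tag{4.1}$$
*where*
$$\phi_i=x_\star b_i+(\mathcal Lz)_i-\mu z_i+e_i,\qquad\phi_i'=-\mu z_i'+e_i'.$$
*Here $|x_\star-1|,|\mu|,|\rho'/\rho-1|\le\eta$, $\ \beta\ge\Theta^2/2$, and $|e_i|_2,|e_i'|_2\le\eta\rho$. The function $\xi_i$ takes values in $[0,2]$, equals $0$ where $z_i>0$, and equals $2$ where $z_i<0$. The same holds for $\xi_i'$ and $z_i'$.*

*Proof.* Criticality and (1.2) give $\varsigma\in\partial\|\tilde x\|_1$ and a scalar $\mu=O(\Lambda)$ with
$$\|Q\tilde x+\mu\tilde x+\Lambda\gamma\varsigma\|=O(\Lambda\epsilon_K).\tag{4.2}$$
Let $\Phi(u)=u^\top Qu+2\Lambda\gamma\|u\|_1$. On $\mathcal S$, it equals $2\Lambda(F+g+\frac12)$. The descent condition thus gives
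$$\Phi(\tilde x)\le\Phi(x_0)+O(\Lambda\epsilon_K)\le M^{-18}.$$
Both statements are invariant under a sign change, so assume $x_\star\ge0$.

The $\ell_1$-term of $\Phi(\tilde x)$ is at least $2\Gamma\sum_i|y_i|_1$. It absorbs the last term of (3.3) and the terms containing $b_i$. Also,
$$j\Theta|\tilde r_{ij}|_2^2-4\Gamma x_\star\overline{\tilde r_{ij}}\ge\tfrac\Theta2|\tilde r_{ij}|_2^2-32\Gamma^2/\Theta.$$
Since $K|\mathcal I|\Gamma^2/\Theta\le M^{-18}$, we obtain
$$\|x_{\rm pad}\|^2+\sum_i\Big[|y_i|_2^2+|y_i'|_2^2+\Theta^2(s_i-\rho\alpha_ix_\star)^2+\Theta\sum_j|\tilde r_{ij}|_2^2\Big]=O(M^{-18}).\tag{4.3}$$
Hence $|s_i|=O(M^{-9}/\Theta)$ and $x_\star=1+O(M^{-18})$. By (4.3),
$$(Q\tilde x)_\star=-\sum_i\Big[\Theta^2\rho\alpha_i(s_i-\rho\alpha_ix_\star)+\alpha_i(b_i,y_i)+2\Gamma\sum_j\overline{\tilde r_{ij}}\Big]=O(M^{-7}).$$
The first coordinate of (4.2) therefore gives $\mu=O(M^{-7})$.

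In the rest of the proof, errors are measured in $L^2$. The $r_{ij}$-block of (4.2) reads
$$(j\Theta+\mu)r_{ij}+\Gamma\varsigma=2\Gamma x_\star-j\Theta\pi_js_i+O(\Lambda\epsilon_K).$$
Thus $(j\Theta+\mu)r_{ij}$ is the soft thresholding of the right-hand side at $\Gamma$. The constant $2\Gamma x_\star-j\Theta\pi_js_i$ exceeds $\Gamma$, and soft thresholding is nonexpansive. Consequently,
$$(j\Theta+\mu)\tilde r_{ij}=\Gamma(2x_\star-1)+\mu\pi_js_i+O(\Lambda\epsilon_K).$$

Apply (3.5) with $u=\mu/\Theta$. The product there has modulus at most $\Theta^{-K}\le\epsilon_K/\Gamma$. Setting $\beta=\Theta^2+\mu\sum_j\pi_j^2j/(j+u)=\Theta^2+O(1)$, we get
$$\sum_j\pi_j\big(j\Theta\overline{\tilde r_{ij}}-2\Gamma x_\star\big)=-\Gamma+(\beta-\Theta^2)s_i+O(M^3\Lambda\epsilon_K).$$
The left-hand side is the contribution of the sum over $j$ in (3.6) to the $y_i$- and $y_i'$-blocks of $Q\tilde x$. With $\rho'=\rho x_\star\Theta^2/\beta$, the $y_i$-block of (4.2) becomes
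$$y_i=\alpha_ix_\star b_i+(Wy)_i-\mu y_i-\beta(s_i-\alpha_i\rho')+\Gamma(1-\varsigma)+O(M^3\Lambda\epsilon_K).$$
The $y_i'$-block is analogous, without the terms containing $b_i$ and $W$. Divide by $\alpha_i$ and use $M^3\Lambda\epsilon_K/\alpha_i\le M^{-130}$. ∎

### 4.2. Bounds on each layer

The amplitudes vary over a huge range, so (4.3) says little about the lower layers. We now bound each layer on its own scale.

**Lemma 4.2.** *Every layer satisfies*
$$|z_i|_*=O(\sqrt M),\qquad|(z_i)_-|_1=O(\delta\rho),\qquad|z_i|_1\le\rho(1+O(\delta)).$$
*Moreover, either $|\tau_i|\le\delta$, or $\tau_i>\delta$ and $|z_i|_1=\rho(1+O(\delta))$.*

*Proof.* Let $\mathsf Z=\max_i\max\{1,|z_i|_*,|z_i'|_*\}$. Fix a layer and omit its index from $z,z',\phi,\phi',\tau$. Put
$$\hat s=\bar z+\bar z',\qquad\nu=|z_-|_1+|z'_-|_1,\qquad E^2=|\phi|_2^2+|\phi'|_2^2.$$
Lemma 3.2(c) gives both $E=O(\mathsf Z)$ and $\alpha_iE=O(M^{44})$. Hence $E^2/\Gamma_i=O(\eta\rho\mathsf Z)$. Pairing (4.1) with $z$ and $z'$ gives
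$$|z|_2^2+|z'|_2^2+2\Gamma_i\nu+\tau\hat s=(z,\phi)+(z',\phi').\tag{4.4}$$

If $\tau\ge0$, then $\tau\hat s\ge\beta(\hat s-\rho')^2$. In this case (4.4) yields
$$2\Gamma_i\nu+\beta(\hat s-\rho')^2\le E^2/4.$$

If $\tau<0$, then $z_-\le(|\phi|-2\Gamma_i)_+\le\phi^2/(8\Gamma_i)$, and likewise for $z'$. Averaging $z'\ge\phi'-\tau$ also gives $|\tau|=O(\rho\mathsf Z)$, which bounds $|\hat s-\rho'|=|\tau|/\beta$.

In both cases,
$$\nu=O(\eta\rho\mathsf Z),\qquad|z|_1+|z'|_1=\hat s+2\nu=\rho(1+O(\eta\mathsf Z)),\qquad\tau\ge-O(\rho\mathsf Z),\tag{4.5}$$
and $-\tau\hat s\le O(\rho^2\mathsf Z^2)$.

These estimates hold for all layers. Insert them in (4.4), and use Lemma 3.2(a), (c) and (2.1). The result is
$$(|z|_2^2+|z'|_2^2)/\rho\le O(M)(1+\eta\mathsf Z)^2+O(\eta\mathsf Z^2).$$
Together with (4.5), this gives $\mathsf Z^2\le O(M)+O(\eta)\mathsf Z^2$. Thus $\mathsf Z=O(\sqrt M)$ and $\eta\mathsf Z\le\delta$. The three displayed bounds of the lemma follow, as does $\tau\ge-\delta$.

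Finally, (4.1) implies $z'_+=(\phi'-\tau)_+$. If $\tau>\delta$, then $|z'_+|_1\le|\phi'|_2^2/\delta=O(\delta\rho)$. Now (4.5) gives the last assertion. ∎

### 4.3. The counter runs to its end

Let $a,c$ be given by (3.1) for the vector $z$.

**Proposition 4.3.** *We have $c_N=1+O(\delta)$.*

*Proof.* *Step 1: node inputs.* By Lemma 4.2, all $a_v,c_v$ lie in $[-O(\delta),1+O(\delta)]$. More generally, for a set $U$ of at most $M$ nodes of one layer,
$$-O(M\delta)\le\sum_{v\in U}a_v\le1+O(M\delta).\tag{4.6}$$
To see the upper bound, let $n_U=\sum_{v\in U}\mathbf 1_{Z_v}$. Then $\sum_{v\in U}\zeta_v\le1+(n_U-1)_+$. Regularity gives
$$|(n_U-1)_+|_2^2\le\overline{n_U(n_U-1)}\le2M^2L^2\rho^2.$$
Now apply Cauchy–Schwarz and Lemma 4.2.

The *context* $\chi$ of a non-root chain is the common value of $(Ra)_v$ on its nodes. The root has context $1$. By (4.6), always $\chi\le1+O(M\delta)$.

For $v\in i$, let $\psi_v=b_i^\circ+(Pa)_v+(Hc)_v+20\cdot\mathbf 1_{\{v=1\}}$. With the convention $c_0=1$ from now on,
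$$\psi_v=100(\chi-1)-\theta_i+\Delta_v+20\big(c_{v-1}+\lambda_vc_{v+1}+\mathbf 1_{\{v\text{ is a latch}\}}c_v\big),\tag{4.7}$$
where $\Delta_v=100\sum_{v'}R_{v'v}a_{v'}w_{v'}/w_v$.

For a latch, $\Delta_v=0$. For a gate, the part of $\sum_{v'}R_{v'v}a_{v'}$ in each layer is a difference of two sums of type (4.6). Hence
$$|\Delta_v|\le100\cdot2^{-9}(1+o(1))\le\tfrac14.$$

It follows that $b_i+X_v=\psi_v+O(\delta)$ on $S_v$, and $b_i+X_v\le-1+o(1)$ outside $S_v$. Here we use that node $1$ is the only node of its layer.

*Step 2: decoding a layer.* Suppose that $v\in i$ and $\psi_{v'}\le-1$ for all other $v'\in i$. We claim that
$$a_v,c_v=\operatorname{clip}(\psi_v)+O(\delta),\qquad a_{v'},c_{v'}=O(\delta)\quad(v'\in i,\ v'\ne v).\tag{4.8}$$

By (4.1), $(z_i)_+=(\phi_i-\tau_i)_+$. Outside $S_v$, Step 1 and Lemma 3.2(a) give $\phi_i-\tau_i\le-\frac12+u_2$, with $|u_2|_2=O(\delta\sqrt\rho)$. Thus $(z_i)_+\le u_2^2$ there. On $S_v$, Lemma 3.2(b) shows that $\phi_i-\psi_v$ is $O(\delta)$-small. Therefore
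$$|z_i-t\mathbf 1_{S_v}|_1=O(\delta\rho),\qquad\text{where }t=(\psi_v-\tau_i)_+.$$

Lemma 4.2 gives $t\le1+O(\delta)$. It also shows that either $|\tau_i|\le\delta$, or $\tau_i>0$ and $t=1+O(\delta)$. In both cases, $t=\operatorname{clip}(\psi_v)+O(\delta)$. Lemma 3.1(i) now yields (4.8).

*Step 3: downward induction.* Call a node *on* if $a_v,c_v=1+O(\delta)$ and *off* if $a_v,c_v=O(\delta)$, with the constant of (4.8). Call a chain *live* if $\chi\ge1-1/M$ and *dead* if $\chi\le1/M$.

We show that each level has at most one live chain, that its other chains are dead, and that the parent of a live chain is live. This is true at level $K$. Assume it at level $\ell$ and above.

Nodes of dead chains satisfy $\psi_v\le-100-1+\frac14+80+o(1)\le-1$. Thus (4.8) applies to all layers of these levels, and all nodes of dead chains are off.

In a live chain, a latch with $c_v\ge1/8$ has $\psi_v\ge\frac32-o(1)$. Hence each latch is on or has $c_v<1/8$.

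Now let $v$ be a gate of a live chain. Its predecessor is a latch of that chain. Either $\lambda_v=o(1)$, or $\lambda_v=2$ and its successor is a latch of the live parent. If one of these latches is on, then $\psi_v\ge20-10-\frac14-o(1)>1$. Otherwise, $\psi_v\le\frac{60}8-10+\frac14+o(1)<0$. Thus every gate is on or off.

By the definition of $R$, child $j$ of a chain has context $1+O(M\delta)$ if $\mathsf g_j$ is the last gate of that chain that is on. Otherwise its context is at most $O(M\delta)$. This proves the assertion at level $\ell-1$. Errors do not accumulate, because the constant in (4.8) is absolute.

*Step 4: upward induction.* We show that the last gate of every live chain is on. By (4.7), a node of a live chain is on whenever its predecessor is on. The first node of a live chain is preceded by a gate that is on, or by $c_0=1$. Hence its first ramp is on.

Let $\mathsf g_j$ be the last gate of the chain that is on, and suppose $j<M$. At level $0$, this gate immediately precedes ramp $j+1$. At a higher level, child $j$ is live. Its last gate is then on by induction, and that gate immediately precedes ramp $j+1$. In either case ramp $j+1$ is on, contradicting the choice of $j$.

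Applying this to the root shows that node $N$ is on. ∎

## 5. Complexity analysis

### 5.1. The last key stays hidden

Let $u_v$ be the Euclidean vector equal to $\kappa_v/\sqrt{\rho m}$ on the $y$-block of the layer of $v$, and zero elsewhere. Then $\|u_v\|\le\rho^{-1/2}$. We no longer assume regularity. On matrices violating Assumption 1.1, an algorithm's behavior may be defined arbitrarily within its budget.

**Lemma 5.1.** *Any algorithm that uses at most $N-2$ rounds on the random instance (3.7) returns a unit vector $x$ satisfying $|u_N^\top x|\le m^{-1/4}$, with probability $1-o(1)$.*

*Proof.* Fix the algorithm's coins, and reveal all zones and $S_1$ to it. We may assume that $L\rho m/2\le|Z_v|\le2L\rho m$ for every $v$, which holds with probability $1-o(1)$.

*Reduction to independent noise.* Let $\widehat H_{vv'}=\sqrt{w_v/w_{v'}}H_{vv'}$. This matrix is symmetric and tridiagonal, with absolute row sums at most $80$. The only unknown part of $Q$ is $-B^\flat$, where
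$$B=\sum_{v,v'}\widehat H_{vv'}u_vu_{v'}^\top+M^{43}m^{-1/2}G.$$
One product with $B^\flat$ can be simulated by $K+1$ parallel products with $B$, one per level.

We therefore allow $(K+1)q$ products with $B$ per round. We append the $y$-part of the output as a query in round $N-1$. By Gram–Schmidt and padding, we may assume that each round uses its full budget and that the queries $x_1,\dots,x_d$ are orthonormal. Here $d\le(K+1)qN$.

Let $\Pi_j$ project onto the orthogonal complement of $x_1,\dots,x_{j-1}$. By symmetry, $(I-\Pi_j)Bx_j$ is determined by earlier answers. By orthogonal invariance, given the keys and earlier answers, $\Pi_jGx_j$ has law $\mathcal N(0,\Pi_j+x_jx_j^\top)$. The answers can thus be simulated, using extra coins, from
$$o_j=M^{-43}\sqrt m\sum_{v,v'}\widehat H_{vv'}(u_{v'}^\top x_j)u_v+\nu_j,\tag{5.1}$$
where the $\nu_j$ are independent standard Gaussian vectors. Fix the extra coins as well.

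*Rounding.* Round each overlap $u_{v'}^\top x_j$ in (5.1) toward zero to a multiple of $m^{-2}$. Each Gaussian mean moves by at most $80NM^7m^{-3/2}$. The joint law of the keys and observations therefore changes by $O(dNM^7m^{-3/2})=o(1)$ in total variation. It suffices to analyze this rounded experiment.

Let $\mathsf P_t$ project onto the span of the queries of rounds $1,\dots,t$. We prove that, with probability $1-o(1)$,
$$\|\mathsf P_tu_v\|\le m^{-1/4}\qquad\text{for all }1\le t<v\le N.\tag{5.2}$$
The case $(t,v)=(N-1,N)$ gives the lemma.

*Freezing three rows.* Consider a violation $(t,v)$ with $t$ minimal. For each $v'$ with $|v'-v|\le1$, the rounded overlaps of $u_{v'}$ with the queries of rounds before $t$ form a row of norm at most $m^{-1/4}$. There are at most $(3m^2)^{3d}$ possibilities for these rows.

Fix $t$, $v$, and one such possibility. In the *frozen experiment*, (5.1) uses these fixed numbers in place of the corresponding rounded overlaps. With the same keys and noise, the two experiments coincide up to the choice of $\mathsf P_t$ whenever the actual rows equal the fixed ones. We show that the frozen experiment satisfies
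$$\Pr\big(\|\mathsf P_tu_v\|>m^{-1/4}\big)\le(5^d+3m)\exp(-\rho\sqrt m/8).\tag{5.3}$$
Since $d\le(K+1)m^{1/5}$ and $\rho\ge m^{-1/10}$, a union bound over $t$, $v$, and the rows then proves (5.2).

*The frozen experiment.* Condition on all keys except $S_v$. Each observation before round $t$ is $\mathsf a_ju_v+\nu_j$ plus a term determined by earlier observations. The scalars $\mathsf a_j$ are deterministic and satisfy $\|\mathsf a\|\le80M^{-43}m^{1/4}$. Given the observations, $\mathsf P_t$ is fixed and the entries of $u_v$ are independent.

An entry on $Z_v$ takes two values at distance $\lambda=(\rho m)^{-1/2}$, and the larger has prior probability $1/L$. Put
$$s=\lambda\|\mathsf a\|\le80M^7m^{-1/4}.$$
The log-likelihood ratio of entry $\omega$ is $l_\omega=s\,\mathsf n_\omega\pm s^2/2$, where the $\mathsf n_\omega$ are independent standard Gaussians. Gaussian and chi-squared tail bounds show that
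$$\max_\omega|l_\omega|\le1,\qquad\|l\|\le3s\sqrt{|Z_v|},$$
except with probability at most $2m\mathrm e^{-1/(8s^2)}+\mathrm e^{-|Z_v|/2}\le3m\exp(-\rho\sqrt m/8)$. If $s=0$, both bounds hold trivially.

For $|l_\omega|\le1$, the posterior probability $\mathrm e^{l_\omega}/(L-1+\mathrm e^{l_\omega})$ differs from $1/L$ by at most $2|l_\omega|/L$. The prior mean of $u_v$ is zero, so its posterior mean $\hat u$ satisfies
$$\|\hat u\|\le\frac{6\lambda s\sqrt{|Z_v|}}L=O\Big(\frac s{\sqrt L}\Big)=O(M^{-1}m^{-1/4})\le\tfrac12m^{-1/4}.$$

For a fixed unit vector $x'$, Hoeffding's inequality bounds the posterior probability of $x'^\top(u_v-\hat u)>m^{-1/4}/4$ by $\exp(-\rho\sqrt m/8)$. Apply this to a $1/2$-net of the unit sphere in the range of $\mathsf P_t$, with at most $5^d$ points. This gives (5.3). ∎

### 5.2. Lower and upper bounds

**Theorem 5.2.** *There are absolute constants $c,\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, let $q\ge1$ be an integer, and let $n\ge q^5\epsilon^{-10}$. There is a weight $\gamma\in(0,n^{-1/2}]$ such that, for every convex $g$ satisfying (1.2) and every randomized algorithm using at most*
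$$\epsilon^{-2}\exp\big(-c\sqrt{\log(1/\epsilon)}\big)$$
*rounds of $q$ products, some matrix $0\preceq C\preceq I$ makes the algorithm's probability of returning an $\epsilon$-solution from $x_0=(1,0,\dots,0)^\top$ at most $1/10$.*

*Proof.* Take the largest $K$ with $\epsilon_K\ge\epsilon$. Then $K\le\sqrt{2\log_2(1/\epsilon)}$. Since $\epsilon>\epsilon_{K+1}$,
$$N\ge2^{K^2}\ge\epsilon^{-2}2^{-O(K)}.$$
For large $c$, the algorithm therefore uses at most $N-2$ rounds.

Run it on the random instance (3.7). If the data are regular and the output $x$ is an $\epsilon$-solution, Proposition 4.3 gives
$$|u_N^\top\tilde x|=\Theta^{-1}\sqrt\rho\,|c_N|\ge\tfrac12M^{-370}.$$
Hence $|u_N^\top x|\ge\frac12M^{-370}-\epsilon\rho^{-1/2}>m^{-1/4}$. By Lemma 5.1, this event has probability $o(1)$.

The data are regular with probability $1-o(1)$. By averaging, some regular instance has success probability at most $1/10$. ∎

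The next proposition shows that the exponent is sharp and that some restriction on $\gamma$ is necessary. Part (i) is the usual argument for the generalized power method [3]. Part (ii) combines the error bound of [1] with a standard Krylov estimate.

**Proposition 5.3.** *Suppose Assumption 1.1 holds and $0<\epsilon\le1/4$.*

(i) *An $\epsilon$-solution can be found deterministically with at most $128\epsilon^{-2}+2$ products.*

(ii) *If $g=\gamma\|\cdot\|_{[k]}$ and $\gamma\ge2$, one can be found with probability at least $1-\epsilon$ using $O(\epsilon^{-1/2}\log(n/\epsilon))$ products.*

*Proof.* (i) Let $x_{t+1}$ minimize $-2x_t^\top(C+I)x+\gamma\|x\|_1-g(x)$ over $\mathcal S$. Up to a constant, this function equals
$$F(x)+(x-x_t)^\top(C+I)(x-x_t).$$
Thus $F(x_1)\le\min F+8$ and $F(x_{t+1})\le F(x_t)-\|x_{t+1}-x_t\|^2$. By [1, Lemma 2.2], local minimizers of such DC problems are critical. Hence $x_{t+1}$ is $4\|x_{t+1}-x_t\|$-critical for $F$. At most $128\epsilon^{-2}$ steps after the first have length exceeding $\epsilon/4$.

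(ii) Let $U$ index the $k$ largest absolute entries of $x_0$, and let $\hat x$ be the normalized restriction of $x_0$ to $U$. By [1, Lemma 3.5] and its proof,
$$\|\hat x-x_0\|\le\sqrt2\,(\|x_0\|_1-\|x_0\|_{[k]}).$$
The function $x^\top Cx$ is $1$-Lipschitz on $\mathcal S$, since $\|C-I/2\|\le1/2$. Therefore $F(\hat x)\le F(x_0)$.

Let $C_U$ be the principal submatrix on $U$ and $\lambda_{\max}$ its largest eigenvalue. With probability at least $1-\epsilon$, a random unit vector on $U$ has a component of modulus at least $\epsilon/n$ along a fixed leading eigenvector. A Chebyshev polynomial of degree $O(\epsilon^{-1/2}\log(n/\epsilon))$ has modulus at most $1$ on $[\lambda_{\max}-1-\epsilon/4,\lambda_{\max}-\epsilon/4]$ and exceeds $(n/\epsilon)^3$ at $\lambda_{\max}$. The resulting Krylov space thus contains a unit vector $x$ with $\|C_Ux-\lambda_{\max}x\|\le\epsilon/2$.

Among its unit vectors satisfying $\|C_Ux-(x^\top Cx)x\|\le\epsilon/2$, return one with the largest value of $x^\top Cx$. Then $F(x)\le-\lambda_{\max}+\epsilon/2\le F(x_0)+\epsilon$.

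To verify criticality, choose equal subgradients of $\|\cdot\|_1$ and $\|\cdot\|_{[k]}$ on $U$. Outside $U$, choose $2(Cx)_{(i)}/\gamma\in[-1,1]$ and $0$, respectively. The residual is $2\|C_Ux-(x^\top Cx)x\|\le\epsilon$. ∎

**Remark 5.4.** The weight in Theorem 5.2 is $\gamma=n^{-1/2}\epsilon^{o(1)}$. For $\ell_1$-SPCA and Examples 1.2 and 1.3, both nonsmooth terms are then $1$-Lipschitz. The $O(\epsilon^{-2})$ bound for RPDCA in [1] therefore has an absolute constant on these instances, and the two bounds concern the same normalized class.

## 6. Conclusions

For one-component penalized SPCA, the worst-case number of matrix–vector products needed to descend to an $\epsilon$-critical point is $\epsilon^{-2+o(1)}$. The lower bound holds for randomized and block methods in polynomial dimension. A single known $\ell_1$-term can thus remove the whole polynomial advantage that Krylov methods have for PCA.

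The result is asymptotic, and its constants are very large. We do not know whether the factor $\exp(O(\sqrt{\log(1/\epsilon)}))$ between the bounds can be removed. In our instances the concave part is a small perturbation, and the hardness comes from the $\ell_1$-norm. The complexity of the largest-$k$-norm model with $k$ proportional to $n$ and $\gamma$ of order $n^{-1/2}$ remains open.
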